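# An exact condition for Clarke stationarity to imply facial stationarity in mathematical programs with cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Madariaga and Ramírez introduced facial stationarity for mathematical programs with complementarity constraints over a proper cone in a Euclidean space. They derived it from Clarke stationarity when the cone and its dual are minimal face lower semicontinuous. We replace this hypothesis with a necessary and sufficient one: the implication holds for all problem data if and only if both cones are *facially flat*, a second-order condition on short chords. All homogeneous cones and all generalized power cones are facially flat, although the earlier hypothesis can fail for them. The implication is false for a cone in dimension four, the smallest possible dimension. For semialgebraic cones, flatness can fail only on a set of codimension at least three, and this bound is attained. Finally, for every proper cone, a Bouligand stationary point at which the constraint is metrically subregular has one multiplier that certifies both Mordukhovich and facial stationarity.

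**Keywords.** Conic programming, complementarity constraints, facial stationarity, Clarke stationarity, homogeneous cone

## §1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, and let $\mathsf K\subset\mathcal Y$ be a proper cone with dual cone $\mathsf K^*$. We consider the mathematical program with cone complementarity constraints

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad G(x)\in\mathsf K,\quad H(x)\in\mathsf K^*,\quad \langle G(x)\mid H(x)\rangle=0,\tag{CMPCC}$$

where $f\colon\mathcal X\to\mathbb R$ and $G,H\colon\mathcal X\to\mathcal Y$ are continuously differentiable. Standard constraint qualifications fail for this problem, so several stationarity conditions are in use. Among them are Bouligand (B-), Mordukhovich (M-), Clarke (C-), weak (W-), and facial (F-) stationarity. The following work on their relations is closest to ours.

(i) For the nonnegative orthant [24], the semidefinite cone [5], and the second-order cone [28], the conditions can be compared through explicit formulas for the multipliers.

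(ii) Wachsmuth [27] and Mehlitz and Wachsmuth [17] developed strong and weak stationarity for general cones. Mehlitz [16, Proposition 3.11] related M- and W-stationarity for polyhedric cones under additional assumptions.

(iii) Madariaga and Ramírez [15] defined F-stationarity through the minimal faces of $G(\bar x)$ and $H(\bar x)$. They proved that M-stationarity implies C-stationarity. They also proved that C-stationarity implies F-stationarity if $\mathsf K$ and $\mathsf K^*$ are minimal face lower semicontinuous at these two points [15, Theorem 5.5(iii)]. This continuity property goes back to Klee and Martin [14].

(iv) For general constraint sets, Benko and Gfrerer [1] and Gfrerer [7] sharpened M-stationarity by using normals to the tangent cone.

The hypothesis in (iii) fails for the five-dimensional Vinberg cone and for the geometric mean cone in $\mathbb R^4$. To our knowledge, it was not known whether it can be removed, or what should replace it. We call $\mathsf K$ *facially flat* at $s\in\mathsf K$ if, for every $d$ in the minimal face of $s$, every $s_n\to s$ in $\mathsf K$, and every $t_n\downarrow0$, there exist $d_n\to d$ such that

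$$\operatorname{dist}(s_n\pm t_nd_n,\mathsf K)=o(t_n^2).$$

This paper makes four contributions.

(i) C-stationarity implies F-stationarity for all data $(f,G,H)$ if and only if $\mathsf K$ and $\mathsf K^*$ are facially flat at all their points. We also give the exact condition at a single complementary pair, and the exact condition for W-stationarity (Theorem 5.1 and Corollary 5.2).

(ii) Facial flatness follows from minimal face lower semicontinuity, so [15, Theorem 5.5(iii)] is a special case. It also holds at every point of $C^2$-cone reducibility, and at every point of a homogeneous cone or a generalized power cone (Propositions 4.2 and 4.3).

(iii) Some hypothesis is needed. For a semialgebraic cone in $\mathbb R^4$, a minimizer can be M-stationary without being F-stationary (Example 5.4). For semialgebraic cones in dimension $m$, flatness fails on a set of dimension at most $m-3$, and this is optimal for every $m\geqslant4$ (Theorem 4.5 and Example 5.4).

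(iv) For every proper cone, B-stationarity and metric subregularity of the constraint yield one multiplier that certifies M-, C-, and F-stationarity together (Theorem 5.6).

Section 2 collects the background. Section 3 introduces flat directions and characterizes them. Section 4 identifies facially flat cones. Section 5 contains the results on stationary points, and Section 6 closes with some comments.

## §2. Preliminaries

### 2.1. Notation

All scalar products are written $\langle\cdot\mid\cdot\rangle$. We set $m=\dim\mathcal Y$. The notation $t_n\downarrow0$ means that $t_n>0$ and $t_n\to0$. Throughout, $\mathsf K$ is a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Then $\mathsf K^*$ is proper and $\mathsf K^{**}=\mathsf K$. We write $P$ for the projection onto $\mathsf K$.

### 2.2. Cone theory

The minimal face $\mathcal F_{\mathsf K}(s)$ of $s\in\mathsf K$ contains $s$ in its relative interior [20, Proposition 3.2.2]. Hence

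$$\operatorname{span}\mathcal F_{\mathsf K}(s)=\{d\mid s\pm\rho d\in\mathsf K\text{ for some }\rho>0\},\qquad N_{\mathcal F_{\mathsf K}(s)}(s)=\mathcal F_{\mathsf K}(s)^\perp.\tag{2.1}$$

The dual face and the smallest exposed face containing $s$ are

$$\mathcal F^D_{\mathsf K}(s)=\mathsf K^*\cap\{s\}^\perp,\qquad \mathcal E_{\mathsf K}(s)=\mathsf K\cap\mathcal F^D_{\mathsf K}(s)^\perp\supset\mathcal F_{\mathsf K}(s).$$

The cone is *minimal face lower semicontinuous* at $s$ if $\mathcal F_{\mathsf K}(s)\subset\liminf_n\mathcal F_{\mathsf K}(s_n)$ whenever $s_n\to s$ in $\mathsf K$.

The complementarity set is

$$\mathcal M=\{(s,s^*)\in\mathsf K\times\mathsf K^*\mid\langle s\mid s^*\rangle=0\}=\{(s,s^*)\mid s=P(s-s^*)\}.$$

We record two standard estimates.

**Lemma 2.1.** *The following hold:*

*(i) Let $(s,s^*),(y,y^*)\in\mathcal M$. Then $\langle y\mid s^*\rangle+\langle s\mid y^*\rangle=-\langle y-s\mid y^*-s^*\rangle$, and both terms on the left are nonnegative.*

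*(ii) Let $(u,u^*)\in\mathsf K\times\mathsf K^*$. Then there exists $r\in\mathcal Y$ with $(u+r,u^*+r)\in\mathcal M$ and $\|r\|^2\leqslant\langle u\mid u^*\rangle$.*

*Proof.* (i): Expand the right-hand side.

(ii): Set $p=P(u-u^*)$, $r=p-u$, and $p^*=u^*+r$. Then $p-p^*=u-u^*$, so $(p,p^*)\in\mathcal M$. Moreover,

$$\|r\|^2=\langle p-u\mid p^*-u^*\rangle=\langle u\mid u^*\rangle-\langle p\mid u^*\rangle-\langle u\mid p^*\rangle\leqslant\langle u\mid u^*\rangle.\qquad\square$$

### 2.3. Variational analysis

For a closed set $\mathsf S$, we denote by $T_{\mathsf S}$, $\widehat N_{\mathsf S}$, and $N_{\mathsf S}$ the tangent, regular normal, and limiting normal cones [23]. The Clarke tangent cone $T^c_{\mathsf S}(y)$ consists of the vectors $w$ with the following property: for all $y_n\to y$ in $\mathsf S$ and $t_n\downarrow0$, there exist $w_n\to w$ with $y_n+t_nw_n\in\mathsf S$. It is the polar of $N_{\mathsf S}(y)$ [23, Theorem 6.28].

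Let $\partial^cP$ be the Clarke generalized Jacobian of $P$. Each $Q\in\partial^cP(z)$ is self-adjoint, and $Q-Q^2$ is positive semidefinite [18, Proposition 1]. For $(s,s^*)\in\mathcal M$, set

$$\mathcal C(s,s^*)=\{(Q\lambda-\lambda,-Q\lambda)\mid Q\in\partial^cP(s-s^*),\ \lambda\in\mathcal Y\}.$$

The proof of [15, Theorem 5.5] shows, by means of [19, Equation (2.23)], that for every proper cone

$$N_{\mathcal M}(s,s^*)\subset\mathcal C(s,s^*)\subset\operatorname{conv}N_{\mathcal M}(s,s^*).\tag{2.2}$$

The subspace property below is an instance of Rockafellar's theorem on Lipschitzian manifolds [22].

**Lemma 2.2.** *Let $(s,s^*)\in\mathcal M$. Then $\operatorname{conv}N_{\mathcal M}(s,s^*)$ is a subspace, and*

$$T^c_{\mathcal M}(s,s^*)=N_{\mathcal M}(s,s^*)^\perp=\{(d,v)\mid Q(d-v)=d\text{ for all }Q\in\partial^cP(s-s^*)\}.$$

*Proof.* By (2.2), $N_{\mathcal M}(s,s^*)$ and $\mathcal C(s,s^*)$ have the same convex hull. The latter set is stable under multiplication by all real numbers, so this hull is a subspace. The last equality follows from

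$$\langle Q\lambda-\lambda\mid d\rangle-\langle Q\lambda\mid v\rangle=\langle\lambda\mid Q(d-v)-d\rangle.\qquad\square$$

### 2.4. Stationary points

Let $\bar x$ belong to the feasible set $\mathfrak F$ of (CMPCC), and set $(s,s^*)=(G(\bar x),H(\bar x))$. The point $\bar x$ is *B-stationary* if $-\nabla f(\bar x)\in\widehat N_{\mathfrak F}(\bar x)$. Every local minimizer has this property. A *multiplier* is a pair $(\mu,\mu^*)\in\mathcal Y^2$ such that

$$\nabla f(\bar x)+DG(\bar x)^*\mu+DH(\bar x)^*\mu^*=0.$$

Following [15, Section 4], the point $\bar x$ is

(i) *M-stationary* if it has a multiplier in $N_{\mathcal M}(s,s^*)$;

(ii) *C-stationary* if it has a multiplier in $\mathcal C(s,s^*)$;

(iii) *F-stationary* if it has a multiplier in $N_{\mathcal F_{\mathsf K}(s)\times\mathcal F_{\mathsf K^*}(s^*)}(s,s^*)$;

(iv) *W-stationary*, in Wachsmuth's sense, if it has a multiplier in $N_{\mathcal E_{\mathsf K}(s)\times\mathcal E_{\mathsf K^*}(s^*)}(s,s^*)$.

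The product in (iv) equals the set $\mathsf A(\bar x)$ of [15, (3.2)], because $s^*\in\mathcal F^D_{\mathsf K}(s)$ and $s\in\mathcal F^D_{\mathsf K^*}(s^*)$.

## §3. Flat directions of a proper cone

We introduce two notions of flatness. The first concerns a complementary pair, and the second involves $\mathsf K$ alone.

**Definition 3.1.** Let $(s,s^*)\in\mathcal M$.

(i) The set $\mathcal L_{\mathsf K}(s,s^*)$ consists of the vectors $d$ such that, for all $(s_n,s_n^*)\to(s,s^*)$ in $\mathcal M$ and $t_n\downarrow0$, there exist $d_n\to d$ with
$$s_n+t_nd_n\in\mathsf K\quad\text{and}\quad\langle s_n^*\mid d_n\rangle=o(t_n).$$

(ii) The set $\mathcal L_{\mathsf K}(s)$ of *flat directions* at $s$ consists of the vectors $d$ such that, for all $s_n\to s$ in $\mathsf K$ and $t_n\downarrow0$, there exist $d_n\to d$ with
$$\operatorname{dist}(s_n+t_nd_n,\mathsf K)+\operatorname{dist}(s_n-t_nd_n,\mathsf K)=o(t_n^2).$$

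(iii) The cone $\mathsf K$ is *facially flat* at $s$ if $\mathcal F_{\mathsf K}(s)\subset\mathcal L_{\mathsf K}(s)$.

Items (ii) and (iii) are invariant under linear isomorphisms and do not depend on the scalar product.

**Proposition 3.2.** *Let $(s,s^*)\in\mathcal M$ and $d\in\mathcal Y$. The following are equivalent:*

*(i) $d\in\mathcal L_{\mathsf K}(s,s^*)$.*

*(ii) $(d,0)\in T^c_{\mathcal M}(s,s^*)$.*

*(iii) $\langle\mu\mid d\rangle=0$ for every $(\mu,\mu^*)\in N_{\mathcal M}(s,s^*)$.*

*(iv) $Qd=d$ for every $Q\in\partial^cP(s-s^*)$.*

*In particular, $\mathcal L_{\mathsf K}(s,s^*)$ is a subspace.*

*Proof.* Lemma 2.2 gives the equivalence of (ii), (iii), and (iv). Fix $(s_n,s_n^*)\to(s,s^*)$ in $\mathcal M$ and $t_n\downarrow0$.

(i)$\Rightarrow$(ii): Take $d_n$ as in Definition 3.1(i). Then $\langle s_n+t_nd_n\mid s_n^*\rangle=o(t_n^2)$. Lemma 2.1(ii) provides $r_n=o(t_n)$ with $(s_n+t_nd_n+r_n,\,s_n^*+r_n)\in\mathcal M$.

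(ii)$\Rightarrow$(i): Take $(d_n,v_n)\to(d,0)$ with $(s_n+t_nd_n,\,s_n^*+t_nv_n)\in\mathcal M$. Lemma 2.1(i) gives

$$0\leqslant t_n\langle s_n^*\mid d_n\rangle\leqslant t_n^2\|d_n\|\|v_n\|=o(t_n^2).\qquad\square$$

The next result eliminates the dual variable. Its main point is that a single sequence $(d_n)$ can be chosen to serve all normal directions and both signs.

**Proposition 3.3.** *Let $s\in\mathsf K$. Then*

$$\mathcal L_{\mathsf K}(s)=\bigcap_{s^*\in\mathcal F^D_{\mathsf K}(s)}\mathcal L_{\mathsf K}(s,s^*).$$

*In particular, $\mathcal L_{\mathsf K}(s)$ is a subspace.*

*Proof.* Write $\phi=\operatorname{dist}(\cdot,\mathsf K)$. Let $d\in\mathcal L_{\mathsf K}(s)$, let $(s_n,s_n^*)\to(s,s^*)$ in $\mathcal M$, and let $t_n\downarrow0$. Take $d_n$ as in Definition 3.1(ii). Since

$$\pm t_n\langle s_n^*\mid d_n\rangle=\langle s_n^*\mid s_n\pm t_nd_n\rangle\geqslant-\|s_n^*\|\,\phi(s_n\pm t_nd_n),$$

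we have $\langle s_n^*\mid d_n\rangle=o(t_n)$. The vectors $(P(s_n+t_nd_n)-s_n)/t_n=d_n+o(t_n)$ therefore satisfy Definition 3.1(i).

Conversely, let $d$ belong to the intersection, let $s_n\to s$ in $\mathsf K$, and let $t_n\downarrow0$. Define $d_n$ as the minimizer of the strongly convex function

$$w\mapsto\phi(s_n+t_nw)+\phi(s_n-t_nw)+t_n^2\|w-d\|^2.$$

Set $\delta_n^\pm=\phi(s_n\pm t_nd_n)$ and $p_n^\pm=P(s_n\pm t_nd_n)$. Both $d$ and $-d$ lie in $\mathcal L_{\mathsf K}(s,0)$. Applying Definition 3.1(i) to $(s_n,0)$ gives $\phi(s_n\pm t_nd)=o(t_n)$. Comparison with $w=d$ then yields $\delta_n^\pm=o(t_n)$ and $t_nd_n\to0$. Hence

$$p_n^\pm\to s\quad\text{and}\quad p_n^+-p_n^-=2t_nd_n+o(t_n).\tag{3.1}$$

Recall that

$$\phi(y)=\max\{-\langle q\mid y\rangle\mid q\in\mathsf K^*,\ \|q\|\leqslant1\},$$

and that the subgradients of $\phi$ at $y$ are the negatives of the maximizers. Any maximizer $q$ satisfies $\phi(y)\leqslant-\langle q\mid Py\rangle+\phi(y)$, so $(Py,q)\in\mathcal M$. The optimality condition for $d_n$ thus provides $q_n^\pm$ in the unit ball such that

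$$(p_n^\pm,q_n^\pm)\in\mathcal M,\qquad\delta_n^\pm=-\langle q_n^\pm\mid s_n\pm t_nd_n\rangle,\qquad q_n^+-q_n^-=2t_n(d_n-d).\tag{3.2}$$

Set $z_n^\pm=p_n^\pm-q_n^\pm$. Then $Pz_n^\pm=p_n^\pm$, and (3.1) and (3.2) give

$$z_n^+-z_n^-=2t_nd+o(t_n).\tag{3.3}$$

We claim that $d_n\to d$. It suffices to prove this along any subsequence on which $q_n^-$ converges, say to $s^*$. Then $s^*\in\mathcal F^D_{\mathsf K}(s)$, so $(d,0)\in T^c_{\mathcal M}(s,s^*)$ by Proposition 3.2. Hence there exist $(e_n,v_n)\to(d,0)$ with $(p_n^-+2t_ne_n,\,q_n^-+2t_nv_n)\in\mathcal M$, that is,

$$P\big(z_n^-+2t_n(e_n-v_n)\big)=p_n^-+2t_ne_n.$$

By (3.3), the argument of $P$ differs from $z_n^+$ by $o(t_n)$. Since $P$ is nonexpansive, $p_n^+-p_n^-=2t_nd+o(t_n)$. Together with (3.1), this proves the claim.

Finally, (3.2) and $\langle q_n^\pm\mid s_n\rangle\geqslant0$ give

$$\delta_n^++\delta_n^-\leqslant-t_n\langle q_n^+-q_n^-\mid d_n\rangle=-2t_n^2\langle d_n-d\mid d_n\rangle=o(t_n^2).\qquad\square$$

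For directions along the minimal face, the second component in Proposition 3.2(ii) may be arbitrary.

**Lemma 3.4.** *Let $(s,s^*)\in\mathcal M$ and $d\in\operatorname{span}\mathcal F_{\mathsf K}(s)$. Suppose that $(d,v)\in T^c_{\mathcal M}(s,s^*)$ for some $v\in\mathcal Y$. Then $d\in\mathcal L_{\mathsf K}(s,s^*)$.*

*Proof.* Let $\theta\in\mathbb R$ and $t_n\downarrow0$. For large $n$, we have $(s+\theta t_nd,s^*)\in\mathcal M$. Hence there exist $(d_n,v_n)\to(d,v)$ with $(s+t_n(\theta d+d_n),\,s^*+t_nv_n)\in\mathcal M$. Lemma 2.1(i) gives $\langle\theta d+d_n\mid v_n\rangle\leqslant0$, and so $(\theta+1)\langle d\mid v\rangle\leqslant0$. Since $\theta$ is arbitrary, $\langle d\mid v\rangle=0$.

Set $h=d-v$ and let $Q\in\partial^cP(s-s^*)$. By Lemma 2.2, $Qh=d$. Therefore

$$\langle(Q-Q^2)h\mid h\rangle=\langle d\mid h\rangle-\|d\|^2=0.$$

As $Q-Q^2$ is positive semidefinite, $Q^2h=Qh$. This says that $Qd=d$, and Proposition 3.2 applies. $\square$

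## §4. Facially flat cones

### 4.1. A first-order criterion

Although flatness is a second-order property, it can be verified by exhibiting a tangent vector field.

**Lemma 4.1.** *Let $s\in\mathsf K$ and $d\in\operatorname{span}\mathcal F_{\mathsf K}(s)$. Suppose that there are an open neighborhood $U$ of $s$ and a $C^1$ mapping $V\colon U\to\mathcal Y$ such that $V(s)=d$ and*

$$\langle V(y)\mid y^*\rangle=0\quad\text{for all }(y,y^*)\in\mathcal M\text{ with }y\in U.\tag{4.1}$$

*Then $d\in\mathcal L_{\mathsf K}(s)$.*

*Proof.* Let $s_n\to s$ in $\mathsf K$ and $t_n\downarrow0$. Set

$$d_n=V(s_n),\qquad p_n=P(s_n+t_nd_n),\qquad\delta_n=\|p_n-s_n-t_nd_n\|.$$

We show that $\delta_n=o(t_n^2)$. The same argument applied to $-V$ then handles $s_n-t_nd_n$.

Only the indices with $\delta_n>0$ matter. For these, set $q_n=(p_n-s_n-t_nd_n)/\delta_n$, so that $\|q_n\|=1$ and $(p_n,q_n)\in\mathcal M$. By (4.1), for large $n$,

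$$\delta_n=-\langle q_n\mid s_n\rangle-t_n\langle q_n\mid V(s_n)\rangle\leqslant t_n\langle q_n\mid V(p_n)-V(s_n)\rangle.$$

Since $\|p_n-s_n\|\leqslant t_n\|d_n\|$, this first gives $\delta_n=O(t_n^2)$. Hence $p_n-s_n=t_nd+o(t_n)$, and the same inequality yields

$$\delta_n/t_n^2\leqslant\langle q_n\mid DV(s)d\rangle+o(1).$$

Any cluster point $q$ of $(q_n)$ lies in $\mathcal F^D_{\mathsf K}(s)$. Thus $(s+\tau d,q)\in\mathcal M$ for small $|\tau|$. Differentiating $\langle V(s+\tau d)\mid q\rangle=0$ gives $\langle q\mid DV(s)d\rangle=0$. Therefore $\delta_n/t_n^2\to0$. $\square$

A linear mapping that satisfies (4.1) on all of $\mathcal M$ is called *Lyapunov-like* [9]. A linear mapping $A$ is Lyapunov-like if, for each $y\in\mathsf K$, the vector $Ay$ is the velocity at $\tau=0$ of a curve in $\mathsf K$ that is defined for small $|\tau|$ and passes through $y$ at $\tau=0$. Indeed, when $(y,y^*)\in\mathcal M$, the function $\langle\cdot\mid y^*\rangle$ is minimal on this curve at $y$.

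The cone $\mathsf K$ is *$C^2$-cone reducible* at $s$ [3, Definition 3.135] if $\mathsf K=\Xi^{-1}(\mathsf C)$ near $s$, where $\mathsf C$ is a pointed closed convex cone in a Euclidean space, $\Xi$ is of class $C^2$, $\Xi(s)=0$, and $D\Xi(s)$ is onto. This covers interior points, as well as boundary points near which $\operatorname{bd}\mathsf K$ is a $C^2$ hypersurface.

**Proposition 4.2.** *The cone $\mathsf K$ is facially flat at $s\in\mathsf K$ in each of the following cases:*

*(i) $\mathsf K$ is minimal face lower semicontinuous at $s$.*

*(ii) $\mathsf K$ is $C^2$-cone reducible at $s$.*

*(iii) $\operatorname{span}\mathcal F_{\mathsf K}(s)$ is spanned by vectors of the form $As$ with $A$ Lyapunov-like.*

*(iv) $\dim\mathcal F_{\mathsf K}(s)\leqslant1$ or $\dim\mathcal F_{\mathsf K}(s)\geqslant m-1$. In particular, every $s$ qualifies when $m\leqslant3$.*

*Proof.* (i): Let $d\in\mathcal F_{\mathsf K}(s)$, let $(s_n,s_n^*)\to(s,s^*)$ in $\mathcal M$, and let $t_n\downarrow0$. Choose $d_n\in\mathcal F_{\mathsf K}(s_n)$ with $d_n\to d$. Then $s_n+t_nd_n\in\mathsf K$ and $\langle s_n^*\mid d_n\rangle=0$. So $d\in\mathcal L_{\mathsf K}(s,s^*)$ for every $s^*\in\mathcal F^D_{\mathsf K}(s)$, and Proposition 3.3 applies.

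(ii): Let $d\in\mathcal F_{\mathsf K}(s)$. By (2.1), $\pm D\Xi(s)d\in\mathsf C$, so $D\Xi(s)d=0$. Let $V(y)$ be the orthogonal projection of $d$ onto $\ker D\Xi(y)$. This mapping is $C^1$ near $s$, and $V(s)=d$. For $(y,y^*)\in\mathcal M$ with $y$ near $s$, the level set of $\Xi$ through $y$ is locally a manifold contained in $\mathsf K$. The function $\langle\cdot\mid y^*\rangle$ is minimal on it at $y$, so $y^*\perp\ker D\Xi(y)$. Hence (4.1) holds.

(iii): Apply Lemma 4.1 with $V=A$, and recall that $\mathcal L_{\mathsf K}(s)$ is a subspace.

(iv): In the first case, use (iii) with $A=\mathrm{Id}$. In the second case, $\mathsf K$ coincides near $s$ with a half-space or with $\mathcal Y$, so (ii) applies. $\square$

### 4.2. Homogeneous cones and power cones

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. For positive numbers $\alpha_1,\dots,\alpha_k$ with sum $1$ and for $l\geqslant1$, the *generalized power cone* is

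$$\mathcal P_\alpha=\Big\{(a,b)\in\mathbb R^k_+\times\mathbb R^l\ \Big|\ \prod_{i=1}^k a_i^{\alpha_i}\geqslant\|b\|\Big\}.$$

The dual of a homogeneous cone is homogeneous [26]. The dual of $\mathcal P_\alpha$ is obtained by replacing $a_i$ with $a_i/\alpha_i$ in the inequality [4], so it is linearly isomorphic to $\mathcal P_\alpha$.

**Proposition 4.3.** *The cones $\mathsf K$ and $\mathsf K^*$ are facially flat at all their points in each of the following cases:*

*(i) $\mathsf K$ is homogeneous.*

*(ii) $\mathsf K$ is a generalized power cone.*

*Proof.* By the preceding remarks, it suffices to treat $\mathsf K$.

(i): We use Ishi's realization theorem [13]; see also [10, Section 3.2]. Up to a linear isomorphism, there are block sizes $n_1,\dots,n_r$ and subspaces $\mathcal V_{ij}\subset\mathbb R^{n_i\times n_j}$, for $j<i$, with the following properties. Let $\mathcal T$ be the space of block lower triangular matrices $T$ with $T_{jj}\in\mathbb RI$ and $T_{ij}\in\mathcal V_{ij}$. Then:

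- $\mathcal Y=\{T+T^\top\mid T\in\mathcal T\}$;
- $\mathsf K$ is the set of positive semidefinite matrices in $\mathcal Y$;
- $Y\mapsto TYT^\top$ is an automorphism of $\mathsf K$ whenever $T\in\mathcal T$ has positive diagonal.

Every $Y\in\mathsf K$ is mapped by an automorphism to a block diagonal matrix $E$ whose diagonal blocks are $0$ or $I$. This reduction is known [8, 12], and it runs as follows. Process $j=1,\dots,r$ in turn, and write $Y_{jj}=\beta I$. If $\beta=0$, the $j$th block row and column already vanish. Otherwise, replace $Y$ by $TYT^\top$, where $T$ agrees with the identity except that $T_{jj}=\beta^{-1/2}I$ and $T_{ij}=-\beta^{-1}Y_{ij}$ for $i>j$.

We may therefore assume that $s=E$. Let $d\in\operatorname{span}\mathcal F_{\mathsf K}(E)$. Since $E\pm\rho d$ is positive semidefinite for some $\rho>0$, we have $d=EdE$. Let $T\in\mathcal T$ satisfy $T+T^\top=d$. Then $TE=T$. The mapping $AY=TY+YT^\top$ gives the velocity at $\tau=0$ of the curve $(I+\tau T)Y(I+\tau T)^\top$. For $Y\in\mathsf K$ and small $|\tau|$, this curve lies in $\mathsf K$. Hence $A$ is Lyapunov-like. Since $AE=d$, Proposition 4.2(iii) applies.

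(ii): Let $s=(a,b)\in\mathcal P_\alpha$. If every $a_i$ is positive, then $s$ is an interior point or the boundary is smooth near $s$, and Proposition 4.2(ii) applies.

Otherwise $b=0$. By (2.1), $\operatorname{span}\mathcal F_{\mathsf K}(s)$ is spanned by the vectors $(e_i,0)$ with $a_i>0$, where $e_i$ is the $i$th unit vector. Set $A_i(a',b')=(a_i'e_i,\alpha_ib')$. The mappings $\exp(\tau A_i)$ preserve $\mathcal P_\alpha$, so $A_i$ is Lyapunov-like. Since $A_is=a_i(e_i,0)$, Proposition 4.2(iii) applies. $\square$

### 4.3. Definable cones

In this subsection, *definable* refers to a fixed o-minimal expansion of the real field. Semialgebraic sets are the basic example. We use the following standard facts [6], valid for every finite $p\geqslant1$:

- A definable set has a finite $C^p$ Whitney stratification into definable manifolds, compatible with any given definable subset.
- A definable family of nonempty sets has a definable selection.
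- A definable mapping on a definable $C^p$ manifold is $C^p$ outside a relatively closed definable subset of lower dimension.
- Closure does not increase dimension, and a definable subset of measure zero in a definable manifold has lower dimension.

We fix $p=2m+1$ and set $\dim\emptyset=-\infty$. The use of Whitney's condition (a) to control limiting normals in the next proof is taken from Bolte, Daniilidis, Lewis, and Shiota [2].

**Lemma 4.4.** *Suppose that $\mathsf K$ is definable, and let $\mathsf S\subset\mathsf K$ be a nonempty definable $C^p$ submanifold. Then there is a definable set $\mathsf R\subset\mathsf S$ with $\dim\mathsf R<\dim\mathsf S$ such that*

$$(\forall s\in\mathsf S\setminus\mathsf R)\qquad T_{\mathsf S}(s)\cap\operatorname{span}\mathcal F_{\mathsf K}(s)\subset\mathcal L_{\mathsf K}(s).$$

*Proof.* Take a $C^p$ Whitney stratification of $\mathcal M$ in which $\mathcal M\cap(\mathsf S\times\mathcal Y)$ is a union of strata. For each stratum $\Sigma$ in this union, consider the mapping $\Sigma\to\mathsf S\colon(y,y^*)\mapsto y$. Let $\mathsf R$ be the union of the sets of critical values of these finitely many mappings. It is definable and, by Sard's theorem, has lower dimension than $\mathsf S$.

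Let $s\in\mathsf S\setminus\mathsf R$, $d\in T_{\mathsf S}(s)\cap\operatorname{span}\mathcal F_{\mathsf K}(s)$, and $s^*\in\mathcal F^D_{\mathsf K}(s)$. Let $\Sigma$ be the stratum containing $(s,s^*)$. Since $s$ is a regular value, $(d,v)\in T_\Sigma(s,s^*)$ for some $v$.

Every element of $N_{\mathcal M}(s,s^*)$ is a limit of regular normals at points that converge to $(s,s^*)$ within a single stratum. These normals are orthogonal to the tangent spaces of that stratum. Along a subsequence, the tangent spaces converge to a subspace, which contains $T_\Sigma(s,s^*)$ by condition (a). Thus $(d,v)\perp N_{\mathcal M}(s,s^*)$.

Lemmas 2.2 and 3.4 now give $d\in\mathcal L_{\mathsf K}(s,s^*)$. Since $s^*$ is arbitrary, Proposition 3.3 completes the proof. $\square$

**Theorem 4.5.** *Suppose that $\mathsf K$ is definable, and let $\mathsf B$ be the set of points at which it is not facially flat. The following hold:*

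*(i) $\dim(\mathsf B\cap\operatorname{ri}\mathsf F)<\dim\mathsf F$ for every nonempty face $\mathsf F$ of $\mathsf K$.*

*(ii) $\dim\mathsf B\leqslant m-3$.*

*Proof.* The faces of $\mathsf K$ and the set $\mathsf B$ are definable, as one sees from (2.1) and by writing Definition 3.1(ii) in $\varepsilon$–$\delta$ form. By Proposition 4.2(ii), $\mathsf B\subset\operatorname{bd}\mathsf K$.

(i): Apply Lemma 4.4 to $\mathsf S=\operatorname{ri}\mathsf F$.

(ii): Suppose that $k=\dim\mathsf B\geqslant m-2$. Choose a definable $C^p$ submanifold $\mathsf S\subset\mathsf B$ of dimension $k$. After removing a relatively closed definable subset of lower dimension, Lemma 4.4 shows that $\operatorname{span}\mathcal F_{\mathsf K}(y)\not\subset T_{\mathsf S}(y)$ for every $y\in\mathsf S$. By (2.1), there is a definable mapping $e$ on $\mathsf S$ with

$$y\pm e(y)\in\mathsf K\quad\text{and}\quad e(y)\notin T_{\mathsf S}(y).$$

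After a further removal, $e$ is of class $C^2$.

Fix $s\in\mathsf S$ and set $\Theta(y,\tau)=y+\tau e(y)$ for $y\in\mathsf S$ and $|\tau|<1$. Then $\Theta(y,\tau)\in\mathcal F_{\mathsf K}(y)\subset\operatorname{bd}\mathsf K$, and $\Theta$ is an immersion at $(s,0)$. So $\operatorname{bd}\mathsf K$ contains a $C^2$ submanifold of dimension $k+1\geqslant m-1$ through $s$.

Now $\operatorname{bd}\mathsf K$ is a topological manifold of dimension $m-1$. By invariance of domain, $k+1=m-1$ and the submanifold is a neighborhood of $s$ in $\operatorname{bd}\mathsf K$. Proposition 4.2(ii) then gives $s\notin\mathsf B$, a contradiction. $\square$

## §5. Relations between stationary points

We now state the main result. An *instance at $(s,s^*)$* is a problem (CMPCC) over $\mathsf K$ together with a point $\bar x$ such that $(G(\bar x),H(\bar x))=(s,s^*)$.

**Theorem 5.1.** *Let $\mathsf K$ be a proper cone, let $(s,s^*)\in\mathcal M$, and set $\mathsf F=\mathcal F_{\mathsf K}(s)$ and $\mathsf F'=\mathcal F_{\mathsf K^*}(s^*)$. The following are equivalent:*

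*(i) $\mathsf F\subset\mathcal L_{\mathsf K}(s,s^*)$ and $\mathsf F'\subset\mathcal L_{\mathsf K^*}(s^*,s)$.*

*(ii) $\mathcal C(s,s^*)\subset N_{\mathsf F\times\mathsf F'}(s,s^*)$.*

*(iii) For every instance at $(s,s^*)$, C-stationarity implies F-stationarity.*

*(iv) M-stationarity implies F-stationarity for every instance at $(s,s^*)$ in which $\mathcal X=\mathbb R$, the data are polynomials of degree at most two, and $\bar x$ is the only feasible point.*

*The equivalences also hold with $\mathsf F=\mathcal E_{\mathsf K}(s)$, $\mathsf F'=\mathcal E_{\mathsf K^*}(s^*)$, and W-stationarity in place of F-stationarity.*

*Proof.* We treat both versions together. The complementarity set of $\mathsf K^*$ is obtained from $\mathcal M$ by exchanging the two components.

(i)$\Rightarrow$(ii): Proposition 3.2, applied to $\mathsf K$ and to $\mathsf K^*$, gives $N_{\mathcal M}(s,s^*)\subset\mathsf F^\perp\times\mathsf F'^\perp$. By (2.2), this subspace also contains $\mathcal C(s,s^*)$. It is itself contained in $N_{\mathsf F\times\mathsf F'}(s,s^*)$.

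(ii)$\Rightarrow$(iii): This is immediate from the definitions.

(iii)$\Rightarrow$(iv): This follows from (2.2).

(iv)$\Rightarrow$(i): Suppose that (i) fails. By symmetry, we may assume that there exists $d\in\mathsf F\setminus\mathcal L_{\mathsf K}(s,s^*)$. By Proposition 3.2, the functional $(\mu,\mu^*)\mapsto\langle\mu\mid d\rangle$ does not vanish on $N_{\mathcal M}(s,s^*)$. The convex hull of this cone is a subspace by Lemma 2.2. Hence there exists $(\mu,\mu^*)\in N_{\mathcal M}(s,s^*)$ with $\langle\mu\mid d\rangle>0$.

At an interior point of $\mathsf K$ every direction is flat, so $s\in\operatorname{bd}\mathsf K$. Choose $e\in\mathcal F^D_{\mathsf K}(s)\setminus\{0\}$, and note that $e\perp\mathsf F$. Define

$$f(x)=-\langle\mu\mid d\rangle x,\qquad G(x)=s+xd-x^2e,\qquad H(x)=s^*.$$

Since $\langle e\mid G(x)\rangle=-x^2\|e\|^2$, the only feasible point is $\bar x=0$. The multipliers at $\bar x$ are the pairs $(\nu,\nu^*)$ with $\langle\nu\mid d\rangle=\langle\mu\mid d\rangle$. In particular, $\bar x$ is M-stationary. On the other hand, $s+d\in\mathsf F$, so every $\nu\in N_{\mathsf F}(s)$ satisfies $\langle\nu\mid d\rangle\leqslant0$. No multiplier lies in $N_{\mathsf F\times\mathsf F'}(s,s^*)$, and (iv) fails. $\square$

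**Corollary 5.2.** *Let $\mathsf K$ be a proper cone. The following hold:*

*(i) Suppose that $\bar x$ is C-stationary and that $\mathsf K$ and $\mathsf K^*$ are facially flat at $G(\bar x)$ and $H(\bar x)$, respectively. Then $\bar x$ is F-stationary.*

*(ii) C-stationarity implies F-stationarity for all problems over $\mathsf K$ if and only if $\mathsf K$ and $\mathsf K^*$ are facially flat at all their points.*

*(iii) Suppose that $\mathsf K$ is homogeneous, or is a generalized power cone, or that $m\leqslant3$, or that $\mathsf K$ and $\mathsf K^*$ are $C^2$-cone reducible at all their points. Then every C-stationary point is F-stationary.*

*(iv) Suppose that $\mathsf K$ is homogeneous. Then every C-stationary point is W-stationary.*

*Proof.* (i) and (ii): Combine Theorem 5.1 with Proposition 3.3.

(iii): Combine (i) with Propositions 4.2 and 4.3.

(iv): All faces of a homogeneous cone are exposed [25]. Hence the minimal faces and the smallest exposed faces coincide, for both $\mathsf K$ and $\mathsf K^*$, and (iii) applies. $\square$

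By Proposition 4.2(i), Corollary 5.2(i) contains [15, Theorem 5.5(iii)]. The next example shows that the extension is strict.

**Example 5.3.** The Vinberg cone

$$\mathsf K=\left\{y\in\mathbb R^5\ \middle|\ \begin{pmatrix}y_1&y_2\\y_2&y_4\end{pmatrix}\succeq0,\ \begin{pmatrix}y_1&y_3\\y_3&y_5\end{pmatrix}\succeq0\right\}$$

is homogeneous [26]. The minimal face of $s=(0,0,0,1,1)$ has dimension two. For $\varepsilon>0$, the point $s_\varepsilon=(\varepsilon^2,\varepsilon,\varepsilon,1,1)$ spans an extreme ray. Indeed, both of its blocks have rank one, so the blocks of any summand in $\mathsf K$ are multiples of them. The shared entry $y_1$ forces the two multiples to agree. These rays converge to $\mathbb R_+s$ as $\varepsilon\downarrow0$, so minimal face lower semicontinuity fails at $s$.

The same happens for $\mathcal P_\alpha$ with $k\geqslant3$ and $l=1$. The minimal face of $((0,1,\dots,1),0)$ has dimension $k-1$. The nearby points $((\varepsilon,1,\dots,1),\varepsilon^{\alpha_1})$ span extreme rays, by the equality case of the weighted arithmetic–geometric mean inequality.

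Corollary 5.2(iii) applies to all these cones.

We next exhibit a cone that is not facially flat. Its base is the classical convex hull of a circle and a segment, whose extreme points do not form a closed set.

**Example 5.4.** Let

$$\mathsf K=\left\{y\in\mathbb R^4\ \middle|\ \begin{pmatrix}y_1&y_2\\y_2&y_3\end{pmatrix}\succeq0,\ \begin{pmatrix}y_1&y_2\\y_2&y_4\end{pmatrix}\succeq0\right\}.$$

This is a proper semialgebraic cone. Set $s=(0,0,1,1)$, $s^*=(1,0,0,0)$, and $d=(0,0,1,-1)$. Then $(s,s^*)\in\mathcal M$ and $s\pm d\in\mathsf K$. For $\varepsilon>0$, set

$$s_\varepsilon=(\varepsilon^2,\varepsilon,1,1),\qquad s_\varepsilon^*=\big(1,-2\varepsilon,\tfrac12\varepsilon^2,\tfrac12\varepsilon^2\big).$$

The vectors $s_\varepsilon^*\pm\frac12\varepsilon^2d$ equal $(1,-2\varepsilon,\varepsilon^2,0)$ and $(1,-2\varepsilon,0,\varepsilon^2)$. Both lie in $\mathsf K^*$ and are orthogonal to $s_\varepsilon$. Hence $(s_\varepsilon,s_\varepsilon^*)\in\mathcal M$. Moreover, by Lemma 2.1(i), every $(y,y^*)\in\mathcal M$ satisfies

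$$\tfrac12\varepsilon^2\,|\langle d\mid y-s_\varepsilon\rangle|\leqslant\langle s_\varepsilon^*\mid y\rangle\leqslant\|y-s_\varepsilon\|\,\|y^*-s_\varepsilon^*\|.$$

Thus $(\pm d,0)\in\widehat N_{\mathcal M}(s_\varepsilon,s_\varepsilon^*)$. Letting $\varepsilon\downarrow0$ gives $(\pm d,0)\in N_{\mathcal M}(s,s^*)$. By Propositions 3.2 and 3.3, $\mathsf K$ is not facially flat at $s$.

For a concrete problem, take

$$f(x)=x,\qquad G(x)=(-x^2,0,1+x,1-x),\qquad H(x)=(1,0,0,0).$$

The only feasible point is $\bar x=0$, which is therefore the minimizer. The multiplier equation reads $1+\langle\mu\mid d\rangle=0$. It is solved by $(-d/2,0)\in N_{\mathcal M}(s,s^*)$, but by no pair with $\mu\perp\mathcal F_{\mathsf K}(s)$. So $\bar x$ is M- and C-stationary, but not F-stationary. By Corollary 5.2(iii), this cannot occur in lower dimension.

Finally, let $m\geqslant4$. Projecting onto the first factor in Definition 3.1(ii) shows that $\mathsf K\times\mathbb R_+^{m-4}$ is not facially flat at any point of $\{\tau s\mid\tau>0\}\times\mathbb R_+^{m-4}$. This set has dimension $m-3$, so Theorem 4.5(ii) is optimal.

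For cones that are not facially flat, some limiting normals violate the facial condition. We close by showing that these normals are not needed under the usual constraint qualification. The reason is that the ordinary tangent cone to $\mathcal M$ is always invariant along the minimal faces.

**Lemma 5.5.** *Let $\mathsf K$ be a proper cone, and let $(s,s^*)\in\mathcal M$. Then*

$$T_{\mathcal M}(s,s^*)+\big(\operatorname{span}\mathcal F_{\mathsf K}(s)\times\operatorname{span}\mathcal F_{\mathsf K^*}(s^*)\big)=T_{\mathcal M}(s,s^*).$$

*Proof.* Let $(w,w^*)\in T_{\mathcal M}(s,s^*)$, and let $(d,d^*)$ belong to the product of the spans. After scaling both pairs by the same positive number, we may assume that $s\pm d\in\mathsf K$ and $s^*\pm d^*\in\mathsf K^*$. Then

$$\langle s+d\mid y^*\rangle\leqslant2\langle s\mid y^*\rangle\quad\text{and}\quad\langle y\mid s^*+d^*\rangle\leqslant2\langle y\mid s^*\rangle\qquad\text{for all }(y,y^*)\in\mathsf K\times\mathsf K^*.$$

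In particular, $\langle s+d\mid s^*+d^*\rangle=0$.

Choose $t_n\downarrow0$ with $t_n<1$ and $(w_n,w_n^*)\to(w,w^*)$ such that $(y_n,y_n^*)=(s,s^*)+t_n(w_n,w_n^*)\in\mathcal M$. Set

$$u_n=(1-t_n)y_n+t_n(s+d)\in\mathsf K,\qquad u_n^*=(1-t_n)y_n^*+t_n(s^*+d^*)\in\mathsf K^*.$$

The preceding inequalities and Lemma 2.1(i) yield

$$\langle u_n\mid u_n^*\rangle\leqslant2t_n\big(\langle y_n\mid s^*\rangle+\langle s\mid y_n^*\rangle\big)\leqslant2t_n^3\|w_n\|\|w_n^*\|.$$

By Lemma 2.1(ii), there exist $r_n=O(t_n^{3/2})$ with $(u_n+r_n,u_n^*+r_n)\in\mathcal M$. Since

$$\frac{(u_n+r_n,\,u_n^*+r_n)-(s,s^*)}{t_n}\to(w+d,\,w^*+d^*),$$

this limit belongs to $T_{\mathcal M}(s,s^*)$. The reverse inclusion is clear. $\square$

**Theorem 5.6.** *Let $\mathsf K$ be a proper cone, let $\bar x$ be feasible for (CMPCC), and set $(s,s^*)=(G(\bar x),H(\bar x))$ and $\mathsf T=T_{\mathcal M}(s,s^*)$. The following hold:*

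*(i) $N_{\mathsf T}(0)\subset N_{\mathcal M}(s,s^*)\cap N_{\mathcal F_{\mathsf K}(s)\times\mathcal F_{\mathsf K^*}(s^*)}(s,s^*)$.*

*(ii) Suppose that $\bar x$ is B-stationary and that $x\mapsto(G(x),H(x))-\mathcal M$ is metrically subregular at $(\bar x,0)$. Then a single multiplier certifies that $\bar x$ is M-, C-, and F-stationary.*

*Proof.* (i): The inclusion $N_{\mathsf T}(0)\subset N_{\mathcal M}(s,s^*)$ is [23, Proposition 6.27]. By Lemma 5.5, every regular normal to $\mathsf T$, at any of its points, is orthogonal to $\mathcal F_{\mathsf K}(s)\times\mathcal F_{\mathsf K^*}(s^*)$. The same holds for limits of such normals, and (2.1) gives the claim.

(ii): A result of Benko and Gfrerer [1], as stated in [7, Theorem 2 and Remark 1], shows that under these two hypotheses there is a multiplier in $N_{\mathsf T}(0)$. Apply (i) and (2.2). $\square$

**Remark 5.7.** The existence of a multiplier in $N_{\mathsf T}(0)$ is due to [1]. The existence of some facial multiplier under metric subregularity also follows directly from the linearized problem. What Theorem 5.6 adds is that every multiplier in $N_{\mathsf T}(0)$ is facial, for every proper cone. In this way it strengthens [15, Theorem 5.1(ii)], which concludes M-stationarity under the same hypotheses.

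## §6. Conclusions and Comments

Facial flatness of $\mathsf K$ and $\mathsf K^*$ is exactly the property under which C-stationarity implies F-stationarity for all problem data. It is strictly weaker than minimal face lower semicontinuity, and it cannot be omitted in any dimension $m\geqslant4$. Three comments are in order.

(i) Facial flatness does not pass to linear sections, even when they meet the interior of the cone. The cone of Example 5.4 is the section $y_2=y_3$ of the Vinberg cone. We do not have an algebraic description of the facially flat spectrahedral cones.

(ii) If the minimal faces of $G(\bar x)$ and $H(\bar x)$ are exposed, the multiplier of Theorem 5.6(ii) also certifies W-stationarity. We have not decided whether a common multiplier for M- and W-stationarity always exists under the same hypotheses when these faces are not exposed.

(iii) All results are finite-dimensional. The proofs use compactness of bounded sets of dual vectors and the Clarke generalized Jacobian. An extension to the function spaces considered in [11, 27] would require other arguments.
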